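# Port Trees: Representing All Minimum Cuts of a Network in Linear Space

Claude

*Autonomous unpublished manuscript*

**Abstract.** Every intersecting family of sets is represented by a single laminar tree whose nodes carry lists of elements, called ports. For the minimum cuts of a directed network with n vertices and m ≥ n edges the representation has size O(m), compared to O(m log(n²/m)) for Gabow's tree of posets. If the network is strongly connected and has polynomially bounded integer capacities, a Monte Carlo algorithm builds the representation in time m^{1+o(1)}, compared to O(nm log(n²/m)). The logarithmic factor in the size is also removed for minimum vertex cuts and for the rigid subgraphs of a minimally rigid graph. An arbitrary intersecting family on n elements is encoded in n²/4 + o(n²) bits, and the constant 1/4 is optimal.

## 1. Introduction

Consider a directed cycle with a distinguished vertex s. The minimum cuts that avoid s are the intervals of a path. There are quadratically many of them, yet one path describes them all. We give a description of this kind for any network, and more generally for any intersecting family.

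A family 𝓕 of subsets of S is *intersecting* if it contains the union and intersection of any two members that meet. It is *crossing* if this is required only when the union differs from S. It is a *ring family* if this holds for all pairs. The minimum cuts of a network form a crossing family. For any element s, a crossing family is determined by two intersecting families: 𝓕^s, the members avoiding s, and 𝓕_s, the complements of the other members.

Gabow [Ga93] represents an intersecting family on n elements in space O(n²), by recursing on centroids and storing posets at each one. An element can occur in posets on log n levels, so his bounds for sparse families have a logarithmic factor. Our representation, the *port tree*, has no posets. It is a laminar tree with one rule: a set that meets two children of a node must contain the ports of that node.

The first part of the paper concerns arbitrary intersecting families. Section 2 studies maximal laminar subfamilies. Section 3 proves that every intersecting family has a port tree with fewer than 4n nodes. Section 4 constructs it, and Section 5 answers Gabow's intersection queries in time linear in its size. Section 6 sharpens his O(n²) bound by showing that the optimal encoding length is n²/4 + O(n^{3/2} log n) bits. This is a counting result, with no claim of efficient decoding. For crossing families it leaves the constant between 1/4 and 1/2.

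The second part concerns graphs. Section 7 proves a linear size bound that covers the three families treated in Sections 8–10 of [Ga93].

| Family | Size in [Ga93] | Port trees |
|---|---|---|
| minimum edge cuts | O(m log(n²/m)) | O(m) |
| minimum vertex cuts | O(nm log(n²/m)) | O(nm) |
| the same, unit capacities, connectivity κ ≥ 1 | O(κm log(n²/m)) | O(κm) |
| rigid subgraphs of a graph minimally rigid in the plane | O(n log n) | O(n) |

The bound for edge cuts is optimal, in words of O(log n) bits, when 3n ≤ m ≤ n^{2−ε}.

Section 8 constructs the representation for the edge cuts of a strongly connected network. For real capacities it matches Gabow's deterministic time O(nm log(n²/m)). For polynomially bounded integer capacities it uses one computation of the edge connectivity and O(log n) maximum flows, and succeeds with high probability. The total time is m^{1+o(1)}. That bound was recently achieved for finding *one* minimum cut by Fleischmann, Li, Saranurak and Wang [FLSW], whose tree sampling method we use.

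Several other results are related. Picard and Queyranne [PQ] represent the minimum s,t-cuts by a dag, and the cactus [DKL] represents the minimum cuts of an undirected network. Gabow's minset poset [Ga16] records the smallest minimum cut that contains a given vertex and avoids s. That order alone does not determine the family; for a directed cycle it is an antichain. A network of course determines its own cuts in O(m) space, so the purpose of a representation is to give access to them without computing flows. By keeping the network and rebuilding posets on demand, [Ga93] does this in space O(m + n log n), or O(m) for unit capacities. A port tree needs neither the network nor its capacities.

Other tree representations of set families, including quadratic ones, are discussed in [BHR]. Maximal laminar families of tight sets are a standard tool of uncrossing arguments [EG, J].

We close with terminology. The source and the theorem numbers cited from [Ga93] are those of the technical report. Graphs have no loops and satisfy m ≥ n. The capacity entering a vertex set X is ρ(X). A family is *laminar* if any two members are disjoint or nested. A *triangle* is three sets that meet pairwise but have no common element. "With high probability" means with probability at least 1 − n^{−γ}, for any fixed γ.

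## 2. Laminar subfamilies of intersecting families

This section shows that the sets lying across a node of a maximal laminar subfamily have a product structure.

Let 𝓕 be an intersecting family over S, with n = |S| ≥ 2. Form 𝓕\* by discarding ∅ and adding S and all singletons. This family is still intersecting, and n + 2 flag bits recover 𝓕 from it.

Fix a maximal laminar subfamily 𝓛 of 𝓕\*. We view it as a tree with root S whose leaves are the singletons. A set *straddles* a node if it meets at least two of its children. For an internal node P let 𝓕_P consist of the 𝓕\*-sets contained in P that straddle P. For a child C of P define

𝓡(C) = { X ∩ C : X ∈ 𝓕_P },

with ∅ added if two of these sets are disjoint.

**Lemma 2.1.** Let P have children C₁, …, C_r.

(i) Every set of 𝓕_P meets every child. The nonempty members of 𝓡(C_i) are 𝓕\*-sets.

(ii) If A ∈ 𝓡(C_i) meets an 𝓕\*-set Y ⊆ C_i then A ∪ Y ∈ 𝓡(C_i).

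(iii) Each 𝓡(C_i) is a ring family. It can contain ∅ only if r = 2.

(iv) 𝓕_P consists of all unions A₁ ∪ … ∪ A_r with ∅ ≠ A_i ∈ 𝓡(C_i).

**Proof.** Let X ∈ 𝓕_P. The union of X and the children it meets is an 𝓕\*-set, and adding it to 𝓛 preserves laminarity. So it belongs to 𝓛, and hence equals P. Parts (i) and (ii) follow, since 𝓕\* is intersecting.

Suppose r = 2. A nonempty A ⊆ C₁ is in 𝓡(C₁) iff A ∪ C₂ ∈ 𝓕\*. Thus 𝓡(C₁) is a ring family, and so is 𝓡(C₂). Part (iv) follows from A₁ ∪ A₂ = (A₁ ∪ C₂) ∩ (C₁ ∪ A₂).

Suppose r ≥ 3, and take X, Y ∈ 𝓕_P. The 𝓕\*-set (X ∪ C₁) ∩ (Y ∪ C₂) meets C₁ and C₂, so by (i) it meets C₃. Thus X ∩ Y meets C₃, and by symmetry every child. Hence 𝓕_P has a least member Z. A subset X of P is then in 𝓕_P iff each X ∩ C_i is an 𝓕\*-set containing Z ∩ C_i. This gives (iii) and (iv). ∎

Call a nonroot node C *free* if ∅ ∈ 𝓡(C), and *anchored* otherwise. If C is anchored then 𝓡(C) has a least member Z(C) ≠ ∅. By (i) and (ii), 𝓡(C) then consists of all 𝓕\*-sets between Z(C) and C. A free node is described by one of its descendants.

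**Lemma 2.2.** If C is free, some node U ⊆ C has exactly two children U₁, U₂ and satisfies

𝓡(C) = { X ⊆ C : X ∪ U₁ ∈ 𝓕\* and X ∪ U₂ ∈ 𝓕\* }.

If 𝓕 is triangle-free then no node is free.

**Proof.** Write 𝓡 = 𝓡(C). Let U ⊆ C be a minimal node containing two disjoint nonempty sets A, A′ ∈ 𝓡.

Suppose one of them straddles U. By Lemma 2.1(i) some child W of U meets both. By (ii) and (iii), W = (A ∪ W) ∩ (A′ ∪ W) is in 𝓡. So A ∩ W and A′ ∩ W are in 𝓡, contradicting the minimality of U.

Thus A and A′ lie in children U₁ and U₂, which are distinct by minimality. The 𝓕\*-set A ∪ A′ straddles U, so U has no other child. By (ii), U₁, U₂ ∈ 𝓡.

If X ∈ 𝓡 then both sets X ∪ U_j are in 𝓡, hence in 𝓕\*. Conversely if X ⊆ C and both sets are in 𝓕\*, they are in 𝓡 by (ii). So is their intersection X.

Finally let C′ be the unique sibling of C. By (iv) the sets U₁ ∪ U₂, U₁ ∪ C′ and U₂ ∪ C′ form a triangle in 𝓕\*. None is S or a singleton, so the triangle is in 𝓕. ∎

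For each free node fix one such node U and call it a *hub*.

## 3. The port tree representation

This section defines port trees and proves that every intersecting family has one.

A *port tree* on a set Ω is a rooted tree whose leaves are the elements of Ω and whose internal nodes have at least two children. A node is identified with its set of leaves. Each internal node P has a set of *ports* K(P) ⊆ P that meets every child of P. A nonempty Y ⊆ Ω is *closed* if

K(P) ⊆ Y for every node P that Y straddles.

Every node is closed. The *size* of the port tree is Σ|K(P)|. This also bounds its number of edges.

For each internal P choose one port in each child, and join the chosen ports by a path. The edges of this path are *owned* by P. By induction all these edges form a tree B on Ω in which every node P is connected. Call B the *backbone*.

**Lemma 3.1.** A nonempty set Y is closed iff it is connected in B and contains K(P) whenever it contains an edge owned by P. The closed sets form an intersecting family.

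**Proof.** If Y is closed, induction on P shows that Y ∩ P is empty or connected in B. If Y contains an edge owned by P then it straddles P, so it contains K(P).

Conversely suppose Y is connected and straddles P. The backbone path between elements of Y in two children of P lies in Y ∩ P and uses an edge owned by P. This gives the characterization.

A nonempty intersection of closed sets is clearly closed. If two subtrees of B meet, any edge inside their union is inside one of them. So the union of closed sets that meet is closed. ∎

We now turn 𝓛 into a port tree. Create a new element z_U for each hub U. For C ∈ 𝓛 let C⁺ be C together with the elements z_U for all hubs U ⊆ C. Put Ω = S⁺, so |Ω| < 2n. Each nonroot C gets a set k(C) ⊆ C⁺:

- If C is anchored, k(C) is any *generator* of Z(C), that is, a nonempty set whose smallest superset in 𝓕\* is Z(C).
- If C is free with hub U, then k(C) = {z_U}.

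An internal node P of 𝓛 that is not a hub gives the node P⁺. Its children are the sets C⁺, and its port set is the union of the sets k(C), for C ranging over the children of P.

A hub P with children C₁, C₂ gives two nodes. Node C₁⁺ + z_P has children C₁⁺ and {z_P}, and ports k(C₁) + z_P. Node P⁺ has children C₁⁺ + z_P and C₂⁺, and ports k(C₂) + z_P.

The *trace* of Y ⊆ Ω is Y ∩ S.

**Theorem 3.1.** For any intersecting family 𝓕, the 𝓕\*-sets are precisely the nonempty traces of the closed sets. The port tree has fewer than 4n nodes. If 𝓕 is triangle-free then Ω = S.

**Proof.** Only the first assertion needs proof. We show by induction on P ∈ 𝓛:

(1) The nonempty traces of closed subsets of P⁺ are the 𝓕\*-sets contained in P.

This is clear for leaves. Let C be a child of P. We first deduce the following from (1) for C.

(2) The nonempty traces of closed sets Y with k(C) ⊆ Y ⊆ C⁺ are the nonempty members of 𝓡(C).

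For anchored C this is immediate. Let C be free with hub U. Both sets W_j = U_j⁺ + z_U, j = 1, 2, are closed. Suppose Y ⊆ C⁺ is closed, contains z_U and has trace X. Then Y ∪ W_j is closed, so X ∪ U_j ∈ 𝓕\* for both j. Lemma 2.2 gives X ∈ 𝓡(C).

Conversely let X ∈ 𝓡(C). Lemma 2.2 and (1) give closed sets Y_j ⊆ C⁺ with traces X ∪ U_j. The set (Y₁ ∪ W₁) ∩ (Y₂ ∪ W₂) is closed, contains z_U and has trace X. This proves (2).

Call a closed set between k(C) and C⁺ a *C-part*. Consider the closed subsets of P⁺ that lie in no C⁺. If P is not a hub, they are precisely the unions of one C-part for each child C. If P is a hub, they are precisely the unions of z_P with at most one C-part for each child.

A part can be absent or have empty trace only if P has two children. So by (2) a nonempty trace of such a union either belongs to a single 𝓡(C), or is a union of one nonempty member from every 𝓡(C). Lemma 2.1 shows it is an 𝓕\*-set in both cases. Lemma 2.1(iv) and (2) also show that every set of 𝓕_P arises. Sets within one child are covered by induction. This proves (1). ∎

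## 4. Constructing the representation

This section constructs the port tree from the input used in [Ga93], the posets P_e that represent the 𝓕-sets containing an element e.

With O(n) extra edges, a dag for P_e becomes a digraph D_e on S whose successor-closed sets containing e are the 𝓕\*-sets containing e. Let q ≥ n bound the size of each D_e.

**Lemma 4.1.** Let e ∈ X ∈ 𝓕\*, and let M₁, …, M_d be the maximal 𝓕\*-sets in X − e; they partition X − e. Take a maximal laminar family of 𝓕\*-sets inside each M_j. Add a maximal chain of 𝓕\*-sets that each consist of e and some of the M_j. The result is a maximal laminar family of 𝓕\*-sets inside X.

**Proof.** The result is laminar. Suppose an 𝓕\*-set Y ⊆ X can be added. If e ∉ Y then Y lies in some M_j, so it is already present. If e ∈ Y then Y contains each M_j that it meets, and it is comparable with every set of the chain. So it is in the chain. ∎

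The chain is found in linear time. Restrict D_e to X, contract each M_j, and sort the strong components topologically.

**Theorem 4.1.** Given all the digraphs D_e, a port tree for 𝓕 can be constructed in time O(nq).

**Proof.** Apply Lemma 4.1 recursively, starting from S and choosing e arbitrarily. The set M_j containing an element u is found by one search of D_u. The recursion visits O(n) sets, so 𝓛 is found in time O(nq).

Let C be a child of P and take u ∈ P − C. By Lemma 2.1 the nonempty members of 𝓡(C) are the nonempty A ⊆ C with A ∪ (P − C) ∈ 𝓕\*. The minimal ones are disjoint, and they are found from D_u in time O(q). If there is only one, it is Z(C), and we take k(C) = Z(C). Otherwise C is free, and a lowest node containing two of them serves as its hub. ∎

## 5. Intersection queries

This section shows that a port tree supports the queries of [Ga93, Section 6].

For nonempty Q ⊆ S let μ(Q) be the smallest 𝓕-set containing Q, or S if there is none. Let μ⁻¹(Q) = { u : μ(u) meets Q }. Along with the flags, we store a *mate* v′ ∈ μ(v) − v for each v with {v} ∉ 𝓕. This takes O(n) space.

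**Lemma 5.1.** Both μ(Q) and μ⁻¹(Q) can be found in time linear in the size of the port tree.

**Proof.** If Q is a singleton not in 𝓕, add its mate. Then μ(Q) is the trace of the smallest closed set containing Q. To find that set, root the backbone at an element of Q. For each required element add the path from it to the root, stopping at the first element already added. The first time an edge owned by P is added, declare all of K(P) required. Lemma 3.1 shows this is correct.

For μ⁻¹(Q) we partition Ω − Q into its maximal closed subsets, called blocks. Start with singletons and process the nodes bottom-up. At P, test whether K(P) avoids Q and the ports in each child lie in a single block. If so, merge these blocks; their union is closed. If not, no closed subset of P − Q straddles P. All merges follow backbone edges, so static-tree set merging [GaT] gives linear time. An element u lies outside μ⁻¹(Q) iff u ∉ Q and the trace of its block is in 𝓕. The flags decide this. ∎

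By [Ga93, Lemma 6.3], a query on a crossing family amounts to one query μ on 𝓕^s and one query μ⁻¹ on 𝓕_s.

## 6. The number of intersecting families

This section determines the constant in the O(n²) bound. We use the theorem of Kleitman and Rothschild [KR] that there are 2^{n²/4+O(n)} partial orders on n labelled elements. A preorder is a partition together with a partial order on its classes. So there are 2^{n²/4+O(n log n)} preorders.

**Theorem 6.1.** Every intersecting family on n elements can be encoded in n²/4 + O(n^{3/2} log n) bits. There are at least 2^{⌊n²/4⌋} such families.

**Proof.** For the lower bound split S into halves. Each set of pairs from the first half to the second defines a partial order, and distinct orders have distinct ring families of ideals.

For the upper bound, first note that writing port sets as bit vectors encodes an intersecting family on j elements in O(j²) bits.

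Take the port tree for 𝓕 and its backbone B. Mark a nonempty set of O(√n) elements whose deletion leaves components of B with at most √n elements each. Let B₀ be the smallest subtree containing the marks, and also mark the elements of degree at least three in B₀. Then B₀ consists of O(√n) paths with marked ends and unmarked interiors.

For y ∈ S let σ(y) be the nearest element of B₀, and let Z_y be the smallest closed set containing y and σ(y). For an edge e of B₀ let Z_e be the smallest closed set containing its ends.

We claim a nonempty X ⊆ S is the trace of a closed set meeting B₀ iff B₀ has a subtree J such that

- σ(y) ∈ J for all y ∈ X, and
- X contains the traces of Z_y for all y ∈ X, and of Z_e for all edges e of J.

Given such a closed set Y, take J = Y ∩ B₀. Given J, the union of the listed sets is closed by Lemma 3.1, meets B₀, and has trace X.

A closed set that misses B₀ lies in one component of B − B₀. Hence 𝓕 is determined by the following four items.

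(a) The flags, B and the marks. These take O(n log n) bits.

(b) For each component W of B − B₀, the 𝓕\*-sets contained in W. These take O(Σ|W|²) = O(n^{3/2}) bits.

(c) The traces of the sets Z_e. Consider one of the paths, with ends a and b. If Z_e contains a then it contains every edge e′ between e and a, and hence contains Z_{e′}. So the sets Z_e of this path that contain a form a chain. The chain is encoded in O(n log n) bits, by listing its edges and giving the first set that contains each element. The same applies to b. A set Z_e containing neither end lies in the unmarked component that contains e, and takes at most √n bits. The total over all paths is O(n^{3/2} log n).

(d) The traces of the sets Z_y. Let v ∈ Z_y ∩ S. Since Z_y is connected and meets B₀, it contains σ(v). Thus Z_v ⊆ Z_y. So the relation "v ∈ Z_y" is a preorder on S, and takes n²/4 + O(n log n) bits. ∎

## 7. Hypergraph families

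This section chooses small generators for families defined by a hypergraph, and then gives the examples.

Let 𝓗 be a hypergraph on S, with nonnegative weights c on its hyperedges. Put p = Σ_{h∈𝓗} |h|. Let w be any real weight function on S. Write N(X) for the set of hyperedges that meet X, and define

f(X) = c(N(X)) + w(X).

This function is submodular. So its minimizers among the nonempty sets form an intersecting family 𝓕, which we call a *hypergraph family*.

**Lemma 7.1.** Let 𝓕 be a hypergraph family, let C be an anchored child of P, and write Z = Z(C). Suppose Z ∈ 𝓕, and Z = X ∩ C for some X ∈ 𝓕_P ∩ 𝓕. If an 𝓕-set Y ⊆ Z meets every hyperedge that meets both Z and P − C, then Y = Z.

**Proof.** Put X′ = X − (Z − Y). A hyperedge that meets Z but not Y misses P − C, so it misses X′. Thus N(X) − N(X′) = N(Z) − N(Y). This gives

f(X) − f(X′) = f(Z) − f(Y) = 0.

Hence X′ ∈ 𝓕_P and Y = X′ ∩ C ∈ 𝓡(C). Since Z is the least member of 𝓡(C), Y = Z. ∎

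**Theorem 7.1.** A hypergraph family has a port tree of size O(n + p).

**Proof.** Let C be an anchored child of P. If P = S or |Z(C)| = 1, take k(C) = Z(C). These sets have total size O(n).

Otherwise Z(C) and all sets of 𝓕_P are in 𝓕, since none is S or a singleton. Let k(C) consist of two elements of Z(C), plus one element of h ∩ Z(C) for each hyperedge h that meets both Z(C) and P − C. The smallest 𝓕\*-set containing k(C) is an 𝓕-set inside Z(C). Lemma 7.1 shows k(C) is a generator.

A hyperedge h contributes to k(C) only if it meets both C and a sibling of C. The nodes of 𝓛 that meet h form a tree with |h| leaves. In such a tree fewer than 2|h| nodes have a sibling. So hyperedges contribute at most 2p ports. The remaining ports number O(n). ∎

Choosing these generators adds time O(np) to Theorem 4.1. In the following examples each family is either empty, which is trivial, or the family of minimizers of the stated function.

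*Edge cuts.* For 𝓕^s take S = V − s. Each edge uv gives the hyperedge {u, v} ∩ S, weighted by its capacity. Let −w(v) be the capacity leaving v. Then f = ρ and p ≤ 2m. Reversing the edges gives 𝓕_s. So all minimum cuts are represented in size O(m), and Lemma 5.1 answers any intersection query in time O(m).

This size is optimal for 3n ≤ m ≤ n^{2−ε}, with ε > 0 fixed. Take an edge st of capacity 1, and edges tv and vs of capacity 2 for every other vertex v. Add m − 2n + 3 edges of capacity 2, directed from one half of the other vertices to the remaining half. The minimum cuts are the subsets of V − s that contain t and are entered by no added edge. They determine the added edges, which can be chosen in 2^{Ω(m log n)} ways.

*Vertex cuts.* Let Γ⁺ and Γ⁻ denote out- and in-neighbors, and let c be the vertex capacities. The family 𝓕^s of [Ga93, Section 9] minimizes c(Γ⁻(X)) over S = V − Γ⁺(s) − s. Give each vertex u the hyperedge (Γ⁺(u) + u) ∩ S, of weight c(u), and put w = −c. Then f(X) = c(Γ⁻(X)) and p ≤ n + m, so the size is O(m). Gabow describes all minimum vertex cuts by O(n) such families, or by O(κ) of them for unit capacities and connectivity κ ≥ 1. This gives sizes O(nm) and O(κm).

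*Count matroids.* The family of [Ga93, Section 10] consists of the nonempty edge sets X that minimize a|V(X)| − |X|. Take S = E and w = −1. Give each vertex a hyperedge of weight a, consisting of its incident edges. Then p = 2|E|, so the size is O(|E|). For the rigid subgraphs of a minimally rigid graph this is O(n).

## 8. Minimum edge cuts

This section gives fast constructions for a strongly connected network G = (V, E) with positive capacities c and edge connectivity λ.

By symmetry it suffices to treat 𝓕 = 𝓕^s, over S = V − s. Its members are the sets X ⊆ S with ρ(X) = λ, which we call *tight*. This family is triangle-free [Ga93, Lemma 8.1], so all nodes are anchored. Recall that

ρ(X) + ρ(Y) = ρ(X ∩ Y) + ρ(X ∪ Y) + d(X, Y),

where d(X, Y) is the capacity between X − Y and Y − X in both directions. This implies:

(3) If tight sets X and Y meet, no edge joins X − Y and Y − X.

We first reduce the task to finding 𝓛.

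**Lemma 8.1.** Given 𝓛, a port tree of size O(m), with flags and mates, can be constructed in time O(m).

**Proof.** Assign each edge inside S to the nearest common ancestor of its ends in 𝓛. This takes linear time [HT].

Suppose S is not tight. Then no tight set straddles S, since its union with the children of S would be tight. So we take k(C) = C for the children of S.

Every other internal node P is tight, and so is the least member Z of 𝓕_P. We claim Z contains both ends of each edge assigned to P. Let the ends be u ∈ C and v ∈ C′, where C and C′ are children of P. Applying (3) to Z ∪ C and Z ∪ C′ shows one end, say v, is in Z. If u ∉ Z then C is not a singleton, so it is tight. Then Z and C violate (3). This proves the claim.

Let k(C) be the set of ends in C of the edges assigned to P. It is nonempty, since otherwise ρ(P) = ρ(C) + ρ(P − C) ≥ 2λ.

Next consider a vertex x that is not tight, with parent W in 𝓛. If W is not tight then x is in no tight set, and any other element is a mate. Otherwise let x′ be the other end of an edge at x assigned to W. A tight set containing x intersects W in a tight set. That set is not {x}, so it straddles W and contains x′. Thus x′ is a mate.

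If C is a singleton then k(C) = Z(C). Otherwise Z(C) = Z ∩ C is tight. Enlarge k(C) by the mates of its nontight vertices; it remains inside Z(C). The smallest 𝓕\*-set containing k(C) is now tight, so Lemma 7.1 shows k(C) is a generator. There are at most 4m + n ports. ∎

**Theorem 8.1.** For a strongly connected network with real capacities, port trees of size O(m) for all minimum cuts can be constructed deterministically in time O(nm log(n²/m)). For unit capacities the time is O(λm log(n²/m)).

**Proof.** Gabow constructs his tree of posets within these bounds [Ga93, Theorems 8.2 and 8.3]. Each of its nodes supplies a set X, an element e, the maximal tight sets in X − e, and the poset of tight sets in X that contain e. So Lemma 4.1 yields 𝓛 in additional time O(m log(n²/m)). Now apply Lemma 8.1. ∎

For the rest of the section the capacities are polynomially bounded integers and λ is known. We first find a spanning arborescence in which every tight set is connected, and then read 𝓛 from one maximum flow.

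Let T be a spanning arborescence rooted at s. For an edge a of G let T[a] be the undirected path of T between its ends. A *segment* is a directed path of T whose number of edges is a power of two. We identify one-edge segments with tree edges. The *exchange network* 𝒩(T) has a source, a sink, and a node for each vertex of S, each edge of G with head in S, and each segment. Its arcs go

- from the source to each v ∈ S, with capacity λ;
- from v to each edge a with head v, with capacity c(a);
- from each edge a to at most four segments whose union is T[a], with capacity nλ;
- from each segment of more than one edge to its two halves, with capacity nλ;
- from each tree edge to the sink, with capacity λ.

The network is acyclic and has size O(m + n log n). Arcs of capacity nλ are never saturated.

Call a flow of value (n − 1)λ *full*. A full flow exists. In proof, Edmonds' theorem [E] gives λ spanning arborescences rooted at s that use each edge a at most c(a) times. Any j edges of one arborescence form a forest, so their paths T[a] cover at least j tree edges. Hall's theorem matches the edges a of that arborescence to distinct tree edges in T[a]. The λ matchings add up to a full flow.

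The method of the next lemma is due to Fleischmann, Li, Saranurak and Wang [FLSW]. Our network and rounding step follow its adaptation to partitions by Chandrasekaran and Sagar [CS]. We include a proof because we need one tree that serves all tight sets.

Two known algorithms are used, both running in near-linear time. A fractional flow of integral value can be rounded to a random integral flow, with each arc value rounded up or down and preserved in expectation [KP]. If every nonempty set avoiding s is entered by at least two edges of a digraph, two edge-disjoint spanning arborescences rooted at s can be found [T].

**Lemma 8.2.** With O(log n) maximum flows in exchange networks and m log^{O(1)} n further time, one can find T such that with high probability every tight set is connected in T.

**Proof.** Start with any spanning arborescence T and repeat the following step. Find an integral full flow in 𝒩(T), divide it by λ, and round. The result selects one edge into each vertex of S, and matches the selected edges a to distinct tree edges in T[a]. Edge a is selected with probability at most c(a)/λ.

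For nonempty X ⊆ S let ρ_T(X) be the number of tree edges entering X. This is the number of components of X in T. If ρ_T(X) = 1, the matching shows that at most |X| − 1 selected edges lie inside X, so some selected edge enters X. Thus T and the selected edges, counted with multiplicity, enter every such X at least twice. Split them into two spanning arborescences. Let the new tree T′ be one of the two, chosen uniformly.

If X is tight, the expected number of selected edges entering it is at most 1. Hence

E[ρ_{T′}(X) − 1] ≤ (ρ_T(X) − 1)/2.

So after j steps a fixed tight set is disconnected with probability at most n/2^j. Take j = O(log n) and apply this to the at most n² tight sets of the form μ({x, y}). If these are all connected then so is every tight set X, since μ({x, y}) ⊆ X for all x, y ∈ X. ∎

**Lemma 8.3.** If every tight set is connected in T, then 𝓛 can be found from a full flow in 𝒩(T) in time O(m + n log n).

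**Proof.** For the analysis, decompose the flow into paths. Call an edge a of G *saturated* if its node carries c(a) units.

Let X ⊆ S be connected in T. The edges of G inside X carry at least λ|X| − ρ(X) units, with equality iff all edges entering X are saturated. All this flow ends at tree edges inside X, and these absorb exactly λ(|X| − 1) units. So X is tight iff

(a) every edge entering X is saturated, and

(b) every flow path that ends at a tree edge inside X passes through an edge of G inside X.

Form a digraph D from the residual graph by deleting the source and sink, adding a node s, and adding arcs from each tree edge to its two end vertices. Call a set of nodes *stable* if no arc of D leaves it.

*Claim 1.* If X is tight, the vertices, edges and segments inside X form a stable set.

By (a), an arc out of a vertex of X leads to an edge inside X. Since X is connected in T, an arc out of an edge inside X leads to its head or to a segment inside X. Arcs to halves and to end vertices stay inside X. Any remaining arc leaves a segment inside X and reverses an arc of some flow path. That path ends inside X. By (b) its edge of G is inside X, and hence so are all its segments.

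*Claim 2.* If J is stable and s ∉ J, the vertex set X of any component formed by the tree edges in J is tight.

The added arcs give X ⊆ J, so s ∉ X. If an edge a of G is in J then so is every tree edge of T[a]. Hence an edge a ∈ J whose path touches X lies inside X. An unsaturated edge with head in X is in J, which gives (a). A flow path that ends inside X can be followed backward in D, so its edge of G is in J. This gives (b).

The algorithm deletes all nodes of D that can reach s, including s. It orders the remaining strong components so that every prefix is stable. It adds their tree edges in this order, and after each strong component it records the newly formed connected sets, using set merging. Let 𝓛 consist of the recorded sets, the singletons and S. This family is laminar, and Claim 2 shows 𝓛 ⊆ 𝓕\*. The time bound is clear.

To prove maximality, let Y be a tight set with |Y| ≥ 2 such that 𝓛 + Y is laminar. By Claim 1 no tree edge inside Y was deleted. Let Φ be the last strong component that contains a tree edge inside Y. By Claim 1 all tree edges of Φ are inside Y. Let P ⊇ Y be the set recorded when Φ is added. It is formed by joining two or more earlier members of 𝓛 with tree edges of Φ. So Y meets each of these members and lies in none of them. By laminarity it contains them all. Thus Y = P ∈ 𝓛. ∎

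**Theorem 8.2.** Consider a strongly connected network with polynomially bounded positive integer capacities. A randomized algorithm constructs, with high probability, port trees of total size O(m) for all its minimum cuts. Given λ, it uses O(log n) maximum flows on networks of size O(m + n log n), plus m log^{O(1)} n time. The total time, including the computation of λ, is m^{1+o(1)}.

**Proof.** Apply Lemmas 8.2, 8.3 and 8.1 to G and to its reverse. A maximum flow with polynomially bounded integer capacities is found in almost-linear time with high probability [CKL+]. By [FLSW, Theorem 1.1], λ is found with high probability using maximum flows on graphs of total size m log^{O(1)} n, plus m log^{O(1)} n time. ∎
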